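\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[The number of points in uniform smoothness]{On the number of points in the characterisation of uniformly smooth functions, with applications to martingale optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\sigma$ be locally Lipschitz with $\sigma(0)=0$. Ciosmak characterised $\sigma$-uniformly smooth functions on open convex subsets of $\mathbb{R}^n$ by an inequality for convex combinations of $n+1$ points. We determine how far this number can be lowered. For every norm and every such $\sigma$, two points suffice if $a=\liminf_{t\downarrow0}\sigma(t)/t\leq0$, and all $n+1$ are needed if $a>0$.

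If $a>0$, the norm is Euclidean and $2\leq k\leq n$, then $k$ points yield uniform smoothness with the modulus $\sigma(t)+at\sqrt{(n+2-k)/(n(k-1))}$. We construct examples showing that no smaller constant works for all $\sigma$.

For $\sigma(t)=t$ the loss is the worst ratio between the least expected length of martingales with $k$-point steps and the martingale transport cost, over finitely supported marginals. We prove that this ratio equals $1+1/\sqrt{k-1}$ in $\ell_2$, equals $2$ in every Banach space of trivial type, and tends to $1$ as $k\to\infty$ in every other Banach space.
\end{abstract}

\maketitle

\section{Introduction}

This article is concerned with the sharpness of a characterisation of uniformly smooth and uniformly convex functions due to Ciosmak \cite{Ciosmak}.

Let $K$ be a non-empty, open, convex subset of a real normed space $E$ of dimension $n$. By a \emph{modulus} we mean a locally Lipschitz function $\sigma\colon[0,\infty)\to\mathbb{R}$ with $\sigma(0)=0$. No sign condition is imposed. The modulus $t\mapsto t$ is denoted by $\id$. A function $f\colon K\to\mathbb{R}$ is \emph{$\sigma$-uniformly smooth} if for each $x\in K$ there is $\gamma\in E^*$ with
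\begin{equation*}
f(y)\leq f(x)+\gamma(y-x)+\sigma(\norm{y-x})\quad\text{for all }y\in K.
\end{equation*}
For $k\geq2$, we say that a function $f$ on a convex set belongs to $\cS_k(\sigma)$ if
\begin{equation}\label{eqn:k}
\EE f(X)-f(x)\leq\EE\sigma(\norm{X-x}),\qquad x=\EE X,
\end{equation}
for every random point $X$ of that set that takes at most $k$ values. By \cite[Theorem 7.3]{Ciosmak}, $f$ is $\sigma$-uniformly smooth on $K$ if and only if $f\in\cS_{n+1}(\sigma)$. Passing to $(-f,-\sigma)$ turns this statement, and all of ours, into statements about uniformly convex functions.

In \cite{Ciosmak} the number $n+1$ comes from the extreme points of the set of pairs of measures in convex order, which are carried by simplices. Convexity itself, however, can be tested on two points. We find the moduli for which simplices of full dimension are indispensable, and we measure what is lost by using smaller ones.

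\subsection{Description of the method}

At a point of differentiability, one of the $k$ values in (\ref{eqn:k}) may be placed infinitesimally close to $x$, where it balances the other $k-1$. The price is the length of their resultant multiplied by
\begin{equation*}
a(\sigma)=\max\Big\{0,\liminf_{t\downarrow0}\frac{\sigma(t)}{t}\Big\}.
\end{equation*}
Upper bounds follow by choosing the $k-1$ values at random.

Most of the work lies in the examples, because (\ref{eqn:k}) has to be verified at all points and on all scales. We use three constructions: the squared distance to a regular simplex, a conical perturbation of a function for which (\ref{eqn:k}) holds with a quantified slack, and a multiple of the norm on the positive orthant.

\subsection{Uniformly smooth functions}

Theorem \ref{thm:dichotomy} shows that the least number of points that characterises $\sigma$-uniform smoothness is $2$ if $a(\sigma)=0$ and $n+1$ if $a(\sigma)>0$. No intermediate value occurs, whatever the norm and the domain.

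In Euclidean space the loss is governed by the numbers
\begin{equation*}
\theta_{n,k}=\sqrt{\frac{n+2-k}{n(k-1)}},\qquad 2\leq k\leq n.
\end{equation*}
By Theorem \ref{thm:exact}, functions in $\cS_k(\sigma)$ are uniformly smooth with the modulus $\sigma+\theta_{n,k}a(\sigma)\id$. For each $n$ and $k$ this is the best constant valid for all moduli, even if only smooth, convex and increasing moduli are allowed.

We refer to Z\u{a}linescu \cite{Zalinescu} and to Az\'e and Penot \cite{Aze} for the classical two-point descriptions of these functions. The easy case $a(\sigma)=0$ rests on the usual passage from a two-point inequality to a subgradient inequality.

\subsection{Martingale optimal transport}

For $\sigma=\id$, condition (\ref{eqn:k}) with $k=n+1$ defines, up to sign, the potentials in the martingale Kantorovich--Rubinstein formula \cite[Theorem 5.3]{Ciosmak} for the cost $\norm{x-y}$. We denote by $\kappa_k(E)$ the factor lost by keeping only the $k$-point constraints; see Definition \ref{def:kappa}. By Proposition \ref{pro:primal}, it is also the largest factor by which the cost of transporting finitely supported measures grows when the transport has to proceed by martingale steps with at most $k$ outcomes. Theorem \ref{thm:hilbert} states that
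\begin{equation*}
1+\frac{\theta_{n,k}}{100}\leq\kappa_k(\ell_2^n)\leq1+\theta_{n,k}\quad(2\leq k\leq n),\qquad\kappa_k(\ell_2)=1+\frac1{\sqrt{k-1}}.
\end{equation*}
Theorem \ref{thm:type} shows that no infinite-dimensional Banach space does better than $\ell_2$. For such a space $E$, either $\kappa_k(E)=2$ for all $k$, or $\kappa_k(E)-1=k^{1/p-1+o(1)}$, where $p>1$ is the supremum of the Rademacher types of $E$.

\subsection{Approximate convexity}

The closest earlier work known to us treats a constant error in place of the right-hand side of (\ref{eqn:k}). This is the setting of the Hyers--Ulam theorem \cite{Hyers}, in which Dilworth, Howard and Roberts \cite{Dilworth} found the best constants for any number of points. Those constants grow logarithmically with the dimension, whereas ours stay bounded.

The two-point inequality with $\sigma=\id$ has been studied under the names of paraconvexity and $\varepsilon$-convexity; see \cite{Rolewicz}, \cite{Jofre}, \cite{Pales}. The bound $\kappa_2\leq2$ is in essence the subgradient inequality of that theory.

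The random choice of points goes back to Maurey \cite{Pisier}. For Euclidean forms of the approximate Carath\'eodory theorem, and for the regular simplex as their test case, see B\'ar\'any and F\"uredi \cite{Barany} and Adiprasito, B\'ar\'any, Mustafa and Terpai \cite{Adiprasito}. Lemma \ref{lem:sampling} is an auxiliary statement of this kind. We prove it in full, but claim no novelty for it. The link between non-trivial type and the approximation of convex hulls by short convex combinations is due to Bruck \cite{Bruck}.

\subsection{Further research}

For the particular modulus $\id$ and finite $n$ we determine $\kappa_k(\ell_2^n)-1$ only up to a universal factor. We do not know its exact value, even for $n=k=2$.

\subsection*{Outline of the article}

Section \ref{s:upper} contains the upper bounds. Section \ref{s:exact} gives the best constant in Euclidean space, and Section \ref{s:dichotomy} the dichotomy for arbitrary norms. Section \ref{s:martingale} deals with martingale transport, and Section \ref{s:type} with Banach spaces.

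\section{From $k$ points to $n+1$ points}\label{s:upper}

All random variables below take finitely many values, each with positive probability. The symbol $\abs{\cdot}$ stands for a Euclidean norm. For a differentiable function $G$ we write
\begin{equation*}
D_G(y,x)=G(y)-G(x)-DG(x)(y-x),
\end{equation*}
so that $\EE G(X)-G(x)=\EE D_G(X,x)$ when $x=\EE X$.

The following facts come from \cite[Theorems 6.2, 6.3 and 7.3]{Ciosmak}. We include a short proof that applies to any norm.

\begin{lemma}\label{lem:basic}
Every function in $\cS_2(\sigma)$ on $K$ is locally Lipschitz. Every function in $\cS_{n+1}(\sigma)$ on $K$ is $\sigma$-uniformly smooth. Every $\sigma$-uniformly smooth function belongs to $\cS_k(\sigma)$ for all $k$.
\end{lemma}
\begin{proof}
Let $f\in\cS_2(\sigma)$. By induction on the dimension of a face, $f$ is bounded below on each simplex in $K$. Since $f(y)\leq2f(x)-f(2x-y)+2\sigma(\norm{y-x})$, it is locally bounded. Fix a point of $K$ and a small $\rho>0$. For distinct $x,y$ near that point put $t=\norm{y-x}$ and $z=x-\rho(y-x)/t$. Then
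\begin{equation*}
\rho(f(y)-f(x))\leq t(f(x)-f(z))+\rho\sigma(t)+t\sigma(\rho)=O(t).
\end{equation*}

Let $f\in\cS_{n+1}(\sigma)$ and $x\in K$. Convex envelopes in dimension $n$ are computed with $n+1$ points \cite[Corollary 17.1.5]{Rockafellar}. Hence the convex envelope of $y\mapsto\sigma(\norm{y-x})-f(y)+f(x)$ on $K$ vanishes at $x$. As $K$ is open, the envelope has a subgradient at $x$, and its negative is the required $\gamma$. The last assertion follows by taking expectations.
\end{proof}

\begin{definition}
A number $s$ is \emph{$m$-admissible} for $E$ if the following holds. For any unit vectors $u_0,\dotsc,u_n$ and any probability vector $w$ with $\sum w_iu_i=0$, there is a random probability vector $W$ with at most $m$ non-zero coordinates such that $\EE W=w$ and $\EE\norm{\sum W_iu_i}\leq s$.
\end{definition}

Choosing a single index with law $w$ shows that $s=1$ is $m$-admissible for every $m\geq1$.

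\begin{proposition}\label{pro:upper}
If $s$ is $(k-1)$-admissible for $E$, then every $f\in\cS_k(\sigma)$ on $K$ is $(\sigma+s\,a(\sigma)\id)$-uniformly smooth.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:basic} it is enough to verify (\ref{eqn:k}) for $n+1$ points and the new modulus. The function $f$ is continuous and, by Rademacher's theorem, differentiable almost everywhere. Translating $X$ slightly, we may assume that $f$ is differentiable at $x=\EE X$. For $z\in K-x$ put
\begin{equation*}
\phi(z)=f(x+z)-f(x)-Df(x)z-\sigma(\norm{z}).
\end{equation*}
By hypothesis, $\sum c_j\phi(z_j)\leq0$ for any sum of at most $k$ terms with $c_j\geq0$ and $\sum c_jz_j=0$.

Consider at most $k-1$ terms with $c_j\geq 0$ and $z=\sum c_jz_j\neq0$. Append the vector $-tz/\norm{z}$ with the coefficient $\norm{z}/t$. This gives $\sum c_j\phi(z_j)\leq\norm{z}(\sigma(t)/t+o(1))$ as $t\downarrow0$. Therefore
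\begin{equation}\label{eqn:recoil}
\sum c_j\phi(z_j)\leq a(\sigma)\Big\lVert\sum c_jz_j\Big\rVert
\end{equation}
for all sums of at most $k-1$ terms, including those with $z=0$.

Let $z_i$ be the non-zero values of $X-x$ and let $\lambda_i$ be their probabilities. We may assume that $L=\sum\lambda_i\norm{z_i}>0$. Choose $W$ for $u_i=z_i/\norm{z_i}$ and $w_i=\lambda_i\norm{z_i}/L$, and apply (\ref{eqn:recoil}) with $c_i=LW_i/\norm{z_i}$. As $\EE c_i=\lambda_i$, we obtain $\sum\lambda_i\phi(z_i)\leq s\,a(\sigma)L$, which is the desired inequality.
\end{proof}

\begin{lemma}\label{lem:sampling}
For $1\leq m\leq n$ the number $\sqrt{(n+1-m)/(nm)}$ is $m$-admissible for $\ell_2^n$.
\end{lemma}
\begin{proof}
For any probability vector $w$ put $b(w)=\sum w_iu_i$ and
\begin{equation*}
v(w)=\sum w_i\abs{u_i-b(w)}^2=1-\abs{b(w)}^2.
\end{equation*}
Suppose that $w$ has exactly $d+1\geq2$ non-zero coordinates. We construct $W$ with mean $w$, with at most $d$ non-zero coordinates, and with
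\begin{equation}\label{eqn:step}
\EE v(W)\geq(1-d^{-2})v(w).
\end{equation}
Only the indices in the support of $w$ are considered. If the $u_i$ are affinely dependent, move $w$ along a dependence, in both directions, until a coordinate vanishes. This leaves $b$ and $v$ unchanged, and $w$ is a mixture of the two resulting vectors.

Otherwise the $u_i$ span a simplex that contains $x=b(w)$ in its relative interior. Let $g_i$ be the gradient of the $i$-th barycentric coordinate in its affine hull. Then $\sum g_i=0$ and $\langle g_i,u_i-x\rangle=1-w_i$. The ray $x-tg_i$ reaches the relative boundary at a time $t_i\in(0,w_i/\abs{g_i}^2]$. Put $Z=\sum1/t_i$, and let $Y=x-t_ig_i$ with probability $1/(Zt_i)$. Then $\EE Y=x$ and
\begin{equation*}
\EE\abs{Y-x}^2=\frac1Z\sum t_i\abs{g_i}^2\leq\frac1Z.
\end{equation*}
By the Cauchy--Schwarz inequality,
\begin{equation*}
d^2=\Big(\sum\langle g_i,u_i-x\rangle\Big)^2\leq v(w)\sum\frac{\abs{g_i}^2}{w_i}\leq v(w)Z.
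\end{equation*}
The vector $W$ of barycentric coordinates of $Y$ satisfies $\EE v(W)=v(w)-\EE\abs{Y-x}^2$, and (\ref{eqn:step}) follows.

Now start from $w$ with $b(w)=0$. For $d=n,n-1,\dotsc,m$ in turn, perform this step whenever the current vector has $d+1$ non-zero coordinates. The final vector satisfies
\begin{equation*}
\EE\abs{b(W)}^2\leq1-\prod_{d=m}^n(1-d^{-2})=\frac{n+1-m}{nm}.\qedhere
\end{equation*}
\end{proof}

\section{The best constant in Euclidean space}\label{s:exact}

\begin{theorem}\label{thm:exact}
Let $2\leq k\leq n$ and let $K\subset\ell_2^n$ be non-empty, open and convex.
\begin{enumerate}
\item[i)] For any modulus $\sigma$, every $f\in\cS_k(\sigma)$ on $K$ is $(\sigma+\theta_{n,k}a(\sigma)\id)$-uniformly smooth.
\item[ii)] For any $\theta'\in[0,\theta_{n,k})$ there exist a smooth, convex, increasing modulus $\sigma$ with $a(\sigma)=1$ and a function $f\in\cS_k(\sigma)$ on $K$ that is not $(\sigma+\theta'\id)$-uniformly smooth.
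\end{enumerate}
\end{theorem}
\begin{proof}
Part i) follows from Proposition \ref{pro:upper} and Lemma \ref{lem:sampling} with $m=k-1$.

For ii), fix $\theta\in(\theta',\theta_{n,k})$ and note that $\theta<1$. Let $T$ be a regular $n$-dimensional simplex inscribed in the unit sphere. Its diameter is $\ell=\sqrt{2(n+1)/n}$. The numbers
\begin{equation*}
R_j(\eta)=(1-\eta)^2-\frac{j-1}{2j}(\ell+2\eta)^2
\end{equation*}
decrease in $j$, and $R_j(0)=(n+1-j)/(nj)$. As $k\leq n$, we can choose $\eta\in(0,1/2)$ with
\begin{equation}\label{eqn:eta}
R_k(\eta)>0\quad\text{and}\quad R_{k-1}(\eta)\geq\theta^2(1+\eta)^2.
\end{equation}
Take a smooth modulus $\tau$ such that $\tau(t)=t$ for $\abs{t-1}\geq\eta$, $\tau(t)\geq-\theta t$ for all $t$, and $\tau(1)=-\theta$. Put $G=4\eta^{-2}\dist(\cdot,T)^2$. We claim that $-G\in\cS_k(\tau)$ on $\mathbb{R}^n$.

Let $P$ be the nearest point projection onto $T$. Then $\langle x-Px,Px-Py\rangle\geq0$ and
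\begin{equation}\label{eqn:bregman}
D_G(y,x)=4\eta^{-2}\big(\abs{(y-Py)-(x-Px)}^2+2\langle x-Px,Px-Py\rangle\big).
\end{equation}
Let $X$ have at most $k$ values and mean $x$. We have to show that $\EE H(X)\geq0$, where
\begin{equation*}
H(y)=\tau(\abs{y-x})+D_G(y,x).
\end{equation*}
Call a value $y$ of $X$ \emph{exceptional} if $1-\eta<\abs{y-x}<1+\eta$ and $D_G(y,x)<4$. Exceptional values satisfy $H(y)\geq-\theta(1+\eta)$, and all other values satisfy $H(y)\geq\abs{y-x}$.

We may thus assume that there are $j\geq1$ exceptional values. Let $q$ be their total probability and $x+z$ their conditional mean. By (\ref{eqn:bregman}) they lie within $\eta$ of $T+x-Px$, so their mutual distances are at most $\ell+2\eta$. Two independent samples from their conditional law differ with probability at most $1-1/j$. The conditional variance is therefore at most $\frac{j-1}{2j}(\ell+2\eta)^2$, and so
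\begin{equation*}
\abs{z}^2\geq R_j(\eta)>0.
\end{equation*}
Since $\EE X=x$, some value is not exceptional. Hence $j\leq k-1$, and (\ref{eqn:eta}) yields $\abs{z}\geq\theta(1+\eta)$. The non-exceptional values contribute $-qz$ to $\EE(X-x)$, so they contribute at least $q\abs{z}$ to $\EE H(X)$. Thus $\EE H(X)\geq q\abs{z}-q\theta(1+\eta)\geq0$, as claimed.

If $X$ is uniform on the vertices of $T$, then $-\EE G(X)+G(0)=0>\tau(1)+\theta'$. Hence $-G$ is not $(\tau+\theta'\id)$-uniformly smooth on any open convex set containing $T$.

Put $f=A\abs{\cdot}^2-G$ and $\sigma(t)=\tau(t)+At^2$. This adds the same quantity to both sides of (\ref{eqn:k}). For large $A$ the modulus $\sigma$ is convex, and it is then increasing because $\sigma'(0)=1$. Finally, pass to $\rho f((\cdot-x_0)/\rho)$ and $\rho\sigma(\cdot/\rho)$, where $x_0$ and $\rho>0$ are such that $x_0+\rho T\subset K$.
\end{proof}

\section{Two points or $n+1$ points}\label{s:dichotomy}

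The modulus in the previous section was designed for the example. We now let both the modulus and the norm be prescribed.

\begin{theorem}\label{thm:dichotomy}
Let $E$ be a normed space of dimension $n\geq2$, let $K\subset E$ be non-empty, open and convex, and let $\sigma$ be a modulus.
\begin{enumerate}
\item[i)] If $a(\sigma)=0$, then every $f\in\cS_2(\sigma)$ on $K$ is $\sigma$-uniformly smooth.
\item[ii)] If $a(\sigma)>0$, then some $f\in\cS_n(\sigma)$ on $K$ is not $\sigma$-uniformly smooth.
\end{enumerate}
\end{theorem}

The proof requires three lemmas. Let $T$ be a simplex with the set of vertices $V=\{v_0,\dotsc,v_n\}$ and with $0$ in its interior. Denote by $T_k$ the union of its faces with at most $k$ vertices, and put
\begin{equation*}
\psi(x,y)=\min\{\norm{y-x},\dist(y,V)\}.
\end{equation*}

\begin{lemma}\label{lem:perturb}
Let $c>0$ and $0<r\leq\dist(0,T_k)$. Suppose that $g\in\cS_k(\id)$ on $T$, and that
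\begin{equation}\label{eqn:slack}
\EE g(X)-g(x)\leq\EE\norm{X-x}-c\,\EE\psi(x,X)
\end{equation}
whenever $X$ takes at most $k$ values in $T$ and its mean $x$ satisfies $\norm{x}<r$. Then $f=g-\frac c2(r-\norm{\cdot})_+$ belongs to $\cS_k(\id)$ on $T$. Moreover, $f=g$ on $V$ and $f(0)=g(0)-cr/2$.
\end{lemma}
\begin{proof}
The function $h=(r-\norm{\cdot})_+$ is non-negative and $1$-Lipschitz, and it vanishes on $T_k\supset V$. If $\norm{x}\geq r$, then $h(x)-\EE h(X)\leq0$. It therefore suffices to prove that $h(x)-\EE h(X)\leq2\EE\psi(x,X)$ in all cases.

Let $A$ be the event that $\dist(X,V)\leq\norm{X-x}$, and let $q$ be its probability. Define $X'$, as a function of $X$, to be a vertex nearest to $X$ on $A$ and to be $x$ off $A$. Then $\norm{X'-X}=\psi(x,X)$. If $q>0$, the point $y=\EE(X'\mid A)$ lies in $T_k$, whence
\begin{equation*}
qh(x)\leq q\norm{y-x}=\norm{\EE X'-\EE X}\leq\EE\psi(x,X).
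\end{equation*}
The resulting bound on $qh(x)$ is trivial if $q=0$. Since $h(x)-\EE h(X')=qh(x)$ and $\EE h(X')-\EE h(X)\leq\EE\psi(x,X)$, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:anynorm}
Let $\dim E=n\geq2$. There exist a simplex $T$ whose vertices are unit vectors and whose interior contains $0=\sum\lambda_iv_i$, where $\sum\lambda_i=1$, and a continuous function $f\in\cS_n(\id)$ on $T$, such that $\sum\lambda_if(v_i)-f(0)>1$.
\end{lemma}
\begin{proof}
Let $e$ be a unit vector at which the norm is differentiable, with derivative $e^*$. Then $\norm{e^*}=1$. By upper semicontinuity of the subdifferential, there is $\rho\in(0,1/10)$ such that
\begin{equation}\label{eqn:flat}
z\mapsto\norm{z}-e^*(z)\text{ is }\tfrac14\text{-Lipschitz on the ball }B(e,2\rho).
\end{equation}
Put $\eta=\rho/10$. Let $v_0=-e$ and $v_i=(e+z_i)/\norm{e+z_i}$ for $i=1,\dotsc,n$. Here the vectors $z_i\in\ker e^*$ are affinely independent, sum to zero, and are so small that $\norm{v_i-e}\leq\eta$. The vectors $v_1,\dotsc,v_n$ form a basis in which $e$ has positive coordinates, so $0$ is interior to $T$.

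Let $\lambda_i(y)$ be the barycentric coordinates of $y\in T$, and put
\begin{equation*}
g(y)=-\sum\lambda_i(y)\norm{v_i-y}.
\end{equation*}
Then $g(0)=-1$ and $g=0$ on $V$. The functions $\lambda_i$ are affine, so for $x=\EE X$ we have
\begin{equation*}
\EE g(X)-g(x)=\EE\norm{X-x}-\EE\Delta(x,X),
\end{equation*}
where
\begin{equation*}
\Delta(x,y)=\sum\lambda_i(y)\Delta_i,\qquad\Delta_i=\norm{y-x}+\norm{v_i-y}-\norm{v_i-x}\geq0.
\end{equation*}
We shall show that $\Delta\geq\rho^2\psi/4$ whenever $\norm{x}\leq\eta$ and $y\in T$. Lemma \ref{lem:perturb}, with $k=n$ and $r=\min\{\eta,\dist(0,\partial T)\}$, then gives the assertion.

Put $\epsilon_0=-1$, $\epsilon_i=1$ for $i\geq1$, and $s=\sum\epsilon_i\lambda_i(y)$. Then $\norm{y-se}\leq\eta$. Write $s=\epsilon\abs{s}$ with $\epsilon=\pm1$. The indices with $\epsilon_i=-\epsilon$ have total weight $q=(1-\abs{s})/2$, and for them
\begin{equation}\label{eqn:opposite}
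\Delta_i\geq(\abs{s}-2\eta)+(1+\abs{s}-2\eta)-(1+\eta)=2\abs{s}-\rho/2.
\end{equation}

Suppose that $\abs{s}\leq\rho$. Both $\epsilon_i(v_i-y)$ and $\epsilon_i(v_i-x)$ lie in $B(e,2\rho)$. By (\ref{eqn:flat}), $\Delta_i\geq\frac34\norm{y-x}+\epsilon_ie^*(x-y)$ for all $i$. Hence $\Delta\geq(\frac34-\abs{s})\norm{y-x}\geq\psi/2$.

Suppose that $\rho\leq\abs{s}\leq1-\rho$. Then $q\geq\rho/2$, and (\ref{eqn:opposite}) gives $\Delta\geq\rho^2/2$. This suffices, as $\psi\leq2$.

Suppose finally that $\abs{s}\geq1-\rho$. Then $q\leq\rho/2$, and (\ref{eqn:opposite}) gives $\Delta\geq q$. If $\epsilon_i=\epsilon$, then $\epsilon(y-x)$ and $\epsilon(v_i-x)$ lie in $B(e,2\rho)$, so
\begin{equation*}
\Delta_i\geq\tfrac34\norm{v_i-y}+\epsilon e^*(y-v_i).
\end{equation*}
The sum of $\lambda_i(y)(y-v_i)$ over all indices is zero, so its part with $\epsilon_i=\epsilon$ has norm at most $2q$. Consequently $\Delta\geq\frac34(1-q)\dist(y,V)-2q$. Together with $\Delta\geq q$, this yields $3\Delta\geq\psi/2$.
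\end{proof}

\begin{lemma}\label{lem:extend}
Let $f\in\cS_k(\id)$ on an open convex set $U\subset E$, and let $Q\subset U$ be non-empty, compact and convex. Then $f|_Q$ extends to a function in $\cS_k(\id)$ on $E$.
\end{lemma}
\begin{proof}
Write $Q_\delta$ for the closed $\delta$-neighbourhood of $Q$. Choose $\delta>0$ and $L$ such that $Q_{2\delta}\subset U$ and $f$ is $L$-Lipschitz on $Q_{2\delta}$, with $\abs{f}\leq L$ there. For large $M$, the concave function $h=L-M\dist(\cdot,Q)$ satisfies
\begin{equation}\label{eqn:steep}
h(y)<f(x)-L\norm{y-x}\quad\text{for }x\in Q_{2\delta},\ y\notin Q_\delta.
\end{equation}
Put $\tilde f=\min\{f,h\}$ on $Q_{2\delta}$ and $\tilde f=h$ elsewhere. Then $\tilde f=f$ on $Q$ and $\tilde f=h$ off $Q_\delta$.

Let $x=\sum\lambda_iy_i$ be a convex combination of at most $k$ points. If $\tilde f(x)=h(x)$, then (\ref{eqn:k}) follows from $\tilde f\leq h$ and concavity of $h$. Otherwise $x\in Q_\delta$ and $\tilde f(x)=f(x)$. Put $t_i=1$ if $y_i\in Q_{2\delta}$, and $t_i=\norm{y_i-x}/\delta$ if not. The points $y_i'=x+(y_i-x)/t_i$ lie in $Q_{2\delta}$. Using (\ref{eqn:steep}) when $y_i\notin Q_{2\delta}$, we see that
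\begin{equation*}
\tilde f(y_i)-f(x)\leq t_i(f(y_i')-f(x)).
\end{equation*}
The point $x$ is the barycentre of the $y_i'$ with weights proportional to $\lambda_it_i$. Hence
\begin{equation*}
\sum\lambda_i\tilde f(y_i)-\tilde f(x)\leq\sum\lambda_it_i\norm{y_i'-x}=\sum\lambda_i\norm{y_i-x}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Part i) is Proposition \ref{pro:upper} with $k=2$ and $s=1$.

For ii), assume that $0\in K$. Apply Lemma \ref{lem:extend} to the function of Lemma \ref{lem:anynorm} and to $Q=\alpha T$, with $\alpha<1$ close to one. The function $f=\tilde f(\alpha\,\cdot)/\alpha$ belongs to $\cS_n(\id)$ on $E$, and by continuity
\begin{equation*}
\kappa=\sum\lambda_if(v_i)-f(0)>1.
\end{equation*}
Choose $b$ with $0<b<a(\sigma)<b\kappa$. The function $\omega(t)=bt-\sigma(t)$ is locally bounded and is non-positive near zero. Hence there is a smooth, non-decreasing $\varphi\geq0$, constant near zero, such that $t^2\varphi(t/4)/8\geq\sup_{u\leq t}\omega(u)$ for all $t\geq0$.

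Fix a Euclidean norm $\abs{\cdot}\geq\norm{\cdot}$ and let $G(x)=\int_0^{\abs{x}}u\varphi(u)\,du$. The Hessian of $G$ at $x$ is at least $\varphi(\abs{x})$ times the identity. At least half of any segment of Euclidean length $t$ lies at distance at least $t/4$ from the origin. Thus Taylor's formula gives, with $t=\abs{y-x}$,
\begin{equation*}
D_G(y,x)\geq t^2\varphi(t/4)\int_{1/2}^1(1-u)\,du\geq\omega(\norm{y-x}).
\end{equation*}
It follows that $f_t(x)=btf(x/t)-G(x)$ belongs to $\cS_n(\sigma)$ for every $t>0$. On the other hand,
\begin{equation*}
\sum\lambda_if_t(tv_i)-f_t(0)=b\kappa t+O(t^2).
\end{equation*}
As $b\kappa>a(\sigma)$, this exceeds $\sigma(t)$ for some $t$ with $tT\subset K$. Since $\norm{tv_i}=t$ for all $i$, the function $f_t$ is not $\sigma$-uniformly smooth on $K$.
\end{proof}

\section{Martingale optimal transport}\label{s:martingale}

From now on $E$ may have any positive dimension, finite or not.

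\begin{definition}\label{def:kappa}
For $k\geq2$, let $\kappa_k(E)$ be the least $\kappa$ such that every function in $\cS_k(\id)$ on an open convex subset of a finite-dimensional subspace of $E$ is $\kappa\,\id$-uniformly smooth.
\end{definition}

The norm itself shows that $\kappa_k(E)\geq1$, and Proposition \ref{pro:upper} gives $\kappa_k(E)\leq2$. If $\dim E=n$, then $\kappa_k(E)=1$ exactly when $k\geq n+1$, by Lemma \ref{lem:basic} and Theorem \ref{thm:dichotomy}. If $f\in\cS_k(\id)$ is continuous on a finite-dimensional closed convex set, then approximation from the relative interior shows that
\begin{equation}\label{eqn:test}
\EE f(X)-f(\EE X)\leq\kappa_k(E)\,\EE\norm{X-\EE X}
\end{equation}
for every $X$ with finitely many values in that set.

Let $\mu,\nu$ be finitely supported probability measures on $E$ in convex order. Denote by $C(\mu,\nu)$ the least value of $\EE\norm{M_1-M_0}$ over martingales with $M_0\sim\mu$ and $M_1\sim\nu$. Call a martingale $(M_j,\mathcal{F}_j)_{j=0}^N$ on a finite probability space \emph{$k$-branching} if each atom of $\mathcal{F}_j$ contains at most $k$ atoms of $\mathcal{F}_{j+1}$. The number $N$ and the algebra $\mathcal{F}_0$ are unrestricted. Let $L_k(\mu,\nu)$ be the infimum of the expected length $\EE\sum_j\norm{M_{j+1}-M_j}$ over such martingales with $M_0\sim\mu$ and $M_N\sim\nu$.

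\begin{proposition}\label{pro:primal}
The constant $\kappa_k(E)$ is the supremum of $L_k(\mu,\nu)/C(\mu,\nu)$ over distinct, finitely supported $\mu,\nu$ in convex order.
\end{proposition}
\begin{proof}
This is the usual Bellman function argument. Let $f\in\cS_k(\id)$, and let $X$ be a random point of its domain, with law $\nu$ and mean $x$. A martingale from $\delta_x$ to $\nu$ stays in the convex hull of the support of $\nu$. Applying (\ref{eqn:k}) on each atom, we get $\EE f(X)-f(x)\leq L_k(\delta_x,\nu)$. Since $C(\delta_x,\nu)=\EE\norm{X-x}$, Lemma \ref{lem:basic} shows that $\kappa_k(E)$ is at most the supremum.

Conversely, each conditional law of an optimal coupling is a finite mixture of measures with the same barycentre and affinely independent supports; cf. \cite[Theorem 3.1]{Ciosmak}. The algebra $\mathcal{F}_0$ may record the component. It therefore suffices to treat $\mu=\delta_x$ and $\nu=\sum\lambda_i\delta_{v_i}$, where $\lambda_i>0$ and the $v_i$ are the vertices of a simplex $T$.

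For $y\in T$, let $U(y)$ be the infimum of the expected lengths of $k$-branching martingales that have trivial $\mathcal{F}_0$, start at $y$ and end in the set of vertices. The terminal law is determined by $y$, so $L_k(\delta_x,\nu)\leq U(x)$. Splitting off one vertex at a time shows that $U$ is bounded. Splitting off $v_i$ first shows that $U(y)\to0$ as $y\to v_i$. Concatenation of martingales gives $-U\in\cS_k(\id)$. For $0<t<1$ the points $y_i=x+t(v_i-x)$ lie in the relative interior of $T$, so
\begin{equation*}
U(x)\leq\sum\lambda_iU(y_i)+\kappa_k(E)\sum\lambda_i\norm{y_i-x}.
\end{equation*}
Letting $t\uparrow1$ yields $U(x)\leq\kappa_k(E)C(\delta_x,\nu)$.
\end{proof}

\begin{theorem}\label{thm:hilbert}
For $2\leq k\leq n$ we have
\begin{equation*}
1+\frac{\theta_{n,k}}{100}\leq\kappa_k(\ell_2^n)\leq1+\theta_{n,k}.
\end{equation*}
Moreover, for every $k\geq2$,
\begin{equation*}
\kappa_k(\ell_2)=\lim_{n\to\infty}\kappa_k(\ell_2^n)=1+\frac1{\sqrt{k-1}}.
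\end{equation*}
\end{theorem}

The two lower bounds come from different examples. The first will also serve in Section \ref{s:type}.

\begin{lemma}\label{lem:regular}
If $2\leq k\leq n$, then $\kappa_k(\ell_2^n)\geq1+\theta_{n,k}/96$. If $1<p\leq2$ and $k\geq2$, then $\kappa_k(\ell_p)\geq1+k^{1/p-1}/96$.
\end{lemma}
\begin{proof}
Let $n\geq k$. We work in the hyperplane $\sum x_i=0$ of $\ell_p^{n+1}$, where $\norm{\cdot}\geq\abs{\cdot}$. Let $o$ be the average of the standard basis vectors $e_i$, and let $T$ have the vertices $v_i=\sqrt{(n+1)/n}\,(e_i-o)$. Then $\abs{v_i}=1$, and for $i\neq j$ we have $\abs{v_i-v_j}^2\geq2$ and $\norm{v_i-v_j}\leq3$. For $y=\sum\lambda_iv_i\in T$,
\begin{equation*}
2(1-\abs{y})\geq1-\abs{y}^2=\frac12\sum_{i,j}\lambda_i\lambda_j\abs{v_i-v_j}^2\geq1-\max_i\lambda_i\geq\frac13\dist(y,V).
\end{equation*}
Hence $g=\abs{\cdot}^2$ satisfies, for $X$ in $T$ with mean $x$,
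\begin{equation*}
\EE g(X)-g(x)=\EE\langle X-x,X\rangle\leq\EE\Big(\norm{X-x}\big(1-\tfrac16\dist(X,V)\big)\Big).
\end{equation*}
If $\norm{x}\leq1/2$, then $\norm{y-x}+\dist(y,V)\geq1/2$, so $\norm{y-x}\dist(y,V)\geq\psi(x,y)/4$. Thus Lemma \ref{lem:perturb} applies with $c=1/24$ and $r=\min\{1/2,\dist(0,T_k)\}$. Taking $X$ uniform on $V$ in (\ref{eqn:test}), we see that $\kappa_k$ of the hyperplane is at least $(1+r/48)/\norm{v_0}$.

For $p=2$ we have $\norm{v_0}=1$ and
\begin{equation*}
\dist(0,T_k)^2=\frac{n+1-k}{nk}\geq\frac{\theta_{n,k}^2}4.
\end{equation*}
As $\theta_{n,k}\leq1$, it follows that $r\geq\theta_{n,k}/2$.

For $1<p\leq2$, let $n\to\infty$. Then $\norm{v_0}\to1$ and $\dist(0,T_k)\geq k^{1/p-1}-(n+1)^{1/p-1}$, so eventually $r\geq k^{1/p-1}/2$.
\end{proof}

\begin{lemma}\label{lem:orthant}
If $X$ takes at most $k$ values in $[0,\infty)^n$ and has mean $x$, then
\begin{equation*}
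\Big(1+\frac1{\sqrt{k-1}}\Big)\big(\EE\abs{X}-\abs{x}\big)\leq\EE\abs{X-x}.
\end{equation*}
\end{lemma}
\begin{proof}
We may assume that $x\neq0$. Let $X=x_i$ with probability $\lambda_i$, and decompose
\begin{equation*}
\lambda_ix_i=p_i\frac{x}{\abs{x}}+b_i\xi_i,
\end{equation*}
where $p_i,b_i\geq0$ and, if $b_i>0$, $\xi_i$ is a unit vector orthogonal to $x$. Put
\begin{equation*}
a_i=\sqrt{p_i^2+b_i^2},\qquad\delta_i=a_i-p_i\geq0,\qquad r_i=b_i-\delta_i\geq0.
\end{equation*}
Then $\sum\delta_i=\EE\abs{X}-\abs{x}$ and $\sum b_i\leq\EE\abs{X-x}$. It suffices to prove that $\sum r_i\geq\sum\delta_i/\sqrt{k-1}$. Indices with $b_i=0$ have $r_i=\delta_i=0$, and we discard them.

Let $\rho_{ij}=\langle\xi_i,\xi_j\rangle$. Since $\langle x_i,x_j\rangle\geq0$, we have $-\rho_{ij}\leq p_ip_j/(b_ib_j)$. Also $b_i^2=\delta_i(a_i+p_i)\geq\delta_i(b_i+p_i)$, which says that $r_i\geq\delta_ip_i/b_i$. Therefore
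\begin{equation}\label{eqn:pair}
r_ir_j\geq-\rho_{ij}\delta_i\delta_j\quad\text{for all }i,j.
\end{equation}
The relation $\sum b_i\xi_i=0$ gives $\abs{\sum r_i\xi_i}=\abs{\sum\delta_i\xi_i}$. Together with (\ref{eqn:pair}) and $\rho_{ij}\leq1$, this yields
\begin{equation*}
\Big(\sum r_i\Big)^2=\sum_{i,j}r_ir_j(1-\rho_{ij})+\sum_{i,j}\delta_i\delta_j\rho_{ij}\geq\sum_{i,j}\delta_i\delta_j\rho_{ij}^2=\tr(A^2),
\end{equation*}
where $A=\sum\delta_i\,\xi_i\otimes\xi_i$. The same relation shows that $A$ has rank at most $k-1$. As in Welch's bound \cite{Welch}, we conclude that
\begin{equation*}
\tr(A^2)\geq\frac{(\tr A)^2}{k-1}=\frac1{k-1}\Big(\sum\delta_i\Big)^2.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hilbert}]
The numbers $\theta_{n,k}$ are non-decreasing in $n$ and tend to $1/\sqrt{k-1}$. The upper bounds thus follow from Theorem \ref{thm:exact}, and from Lemma \ref{lem:basic} for subspaces of dimension less than $k$. The lower bound in finite dimension is given by Lemma \ref{lem:regular}.

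By Lemma \ref{lem:orthant}, the function $(1+1/\sqrt{k-1})\abs{\cdot}$ belongs to $\cS_k(\id)$ on $[0,\infty)^n$. Taking $X$ uniform on the standard basis in (\ref{eqn:test}), we get
\begin{equation*}
\kappa_k(\ell_2^n)\geq\Big(1+\frac1{\sqrt{k-1}}\Big)\frac{1-n^{-1/2}}{\sqrt{1-1/n}}.
\end{equation*}
It remains to let $n\to\infty$.
\end{proof}

\section{Rademacher type}\label{s:type}

A Banach space $E$ has type $q\in[1,2]$ with constant $T_q$ if
\begin{equation*}
\EE\Big\lVert\sum\epsilon_jx_j\Big\rVert\leq T_q\Big(\sum\norm{x_j}^q\Big)^{1/q}
\end{equation*}
for all finite sequences $(x_j)$ in $E$, where the $\epsilon_j$ are independent uniform signs. Let $p(E)$ be the supremum of the types of $E$. The type is called trivial if $p(E)=1$.

We use the Maurey--Pisier theorem \cite{Maurey} in the following form. If $E$ is infinite-dimensional and $p(E)\leq p\leq2$, then for every $\varepsilon>0$ each finite-dimensional subspace of $\ell_p$ is $(1+\varepsilon)$-isomorphic to a subspace of $E$.

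\begin{theorem}\label{thm:type}
Let $E$ be an infinite-dimensional Banach space and let $k\geq2$. Then $\kappa_k(E)\geq1+1/\sqrt{k-1}$. Moreover:
\begin{enumerate}
\item[i)] if $p(E)=1$, then $\kappa_k(E)=2$;
\item[ii)] if $p(E)>1$ and $E$ has type $q$ with constant $T_q$, then
\begin{equation*}
\frac1{100}k^{1/p(E)-1}\leq\kappa_k(E)-1\leq2T_q(k-1)^{1/q-1}.
\end{equation*}
In particular, $\kappa_k(E)-1=k^{1/p(E)-1+o(1)}$ as $k\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
If two norms satisfy $\norm{\cdot}\leq\norm{\cdot}'\leq D\norm{\cdot}$, then by definition their constants $\kappa_k$ differ by a factor of at most $D$. Hence $\kappa_k(E)\geq\kappa_k(\ell_p)$ for $p(E)\leq p\leq2$. The first assertion now follows from Theorem \ref{thm:hilbert}, and the lower bound in ii) from Lemma \ref{lem:regular}.

For the upper bound, follow Maurey and let $W$ be the empirical distribution of $m$ independent indices with law $w$. Symmetrisation shows that $2T_qm^{1/q-1}$ is $m$-admissible for each finite-dimensional subspace of $E$. Apply Proposition \ref{pro:upper} with $m=k-1$.

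To prove i), let $1<p\leq2$. Let $X$ take values $x_1,\dotsc,x_k$ in the positive orthant of $\ell_p^n$, with probabilities $\lambda_i$ and mean $x$. Put $z_i=\lambda_i(x_i-x)$, and set
\begin{equation*}
P=\sum\norm{z_i^+}_p,\qquad Q=\sum\norm{z_i^-}_p.
\end{equation*}
From $0\leq x_i\leq x+(x_i-x)^+$ we get $\EE\norm{X}_p-\norm{x}_p\leq P$. As $\sum z_i=0$,
\begin{equation*}
Q\geq\Big\lVert\sum z_i^+\Big\rVert_p\geq\Big(\sum\norm{z_i^+}_p^p\Big)^{1/p}\geq k^{1/p-1}P.
\end{equation*}
The triangle inequality in $\ell_p^2$ gives
\begin{equation*}
\EE\norm{X-x}_p=\sum\norm{z_i}_p\geq(P^p+Q^p)^{1/p}\geq(1+k^{1-p})^{1/p}P.
\end{equation*}
Thus $(1+k^{1-p})^{1/p}\norm{\cdot}_p$ belongs to $\cS_k(\id)$ on the orthant. Test (\ref{eqn:test}) on the uniform distribution on the standard basis, whose mean has norm $n^{1/p-1}$. Letting $n\to\infty$, we obtain
\begin{equation*}
2\geq\kappa_k(E)\geq\kappa_k(\ell_p)\geq(1+k^{1-p})^{1/p}.
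\end{equation*}
The right-hand side tends to $2$ as $p\downarrow1$.
\end{proof}

\begin{remark}
In view of Proposition \ref{pro:primal}, binary martingales always come arbitrarily close to a length of at most twice the martingale transport cost. In a space of trivial type, such as $\ell_1$ or $c_0$, no bounded number of branches improves this factor.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Adiprasito}
K.~Adiprasito, I.~B\'ar\'any, N.~H. Mustafa and T.~Terpai.
Theorems of Carath\'eodory, Helly, and Tverberg without dimension.
arXiv:1806.08725.

\bibitem{Aze}
D.~Az\'e and J.-P. Penot.
Uniformly convex and uniformly smooth convex functions.
\emph{Ann. Fac. Sci. Toulouse Math.} (6), 4:705--730, 1995.

\bibitem{Barany}
I.~B\'ar\'any and Z.~F\"uredi.
Computing the volume is difficult.
\emph{Discrete Comput. Geom.}, 2:319--326, 1987.

\bibitem{Bruck}
R.~E. Bruck.
On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces.
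\emph{Israel J. Math.}, 38:304--314, 1981.

\bibitem{Ciosmak}
K.~J. Ciosmak.
Applications of Strassen's theorem and Choquet theory to optimal transport problems, to uniformly convex functions and to uniformly smooth functions.
arXiv:2001.11292.

\bibitem{Dilworth}
S.~J. Dilworth, R.~Howard and J.~W. Roberts.
Extremal approximately convex functions and the best constants in a theorem of Hyers and Ulam.
\emph{Adv. Math.}, 172:1--14, 2002.

\bibitem{Hyers}
D.~H. Hyers and S.~M. Ulam.
Approximately convex functions.
\emph{Proc. Amer. Math. Soc.}, 3:821--828, 1952.

\bibitem{Jofre}
A.~Jofr\'e, D.~T. Luc and M.~Th\'era.
$\varepsilon$-subdifferential and $\varepsilon$-monotonicity.
\emph{Nonlinear Anal.}, 33:71--90, 1998.

\bibitem{Maurey}
B.~Maurey and G.~Pisier.
S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach.
\emph{Studia Math.}, 58:45--90, 1976.

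\bibitem{Pales}
Zs.~P\'ales.
On approximately convex functions.
\emph{Proc. Amer. Math. Soc.}, 131:243--252, 2003.

\bibitem{Pisier}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, expos\'e 5, \'Ecole Polytechnique, 1981.

\bibitem{Rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{Rolewicz}
S.~Rolewicz.
On $\gamma$-paraconvex multifunctions.
\emph{Math. Japon.}, 24:293--300, 1979.

\bibitem{Welch}
L.~R. Welch.
Lower bounds on the maximum cross correlation of signals.
\emph{IEEE Trans. Inform. Theory}, 20:397--399, 1974.

\bibitem{Zalinescu}
C.~Z\u{a}linescu.
On uniformly convex functions.
\emph{J. Math. Anal. Appl.}, 95:344--374, 1983.

\end{thebibliography}

\end{document}
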